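\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}

\title{\textbf{Common Factors, Cumulant Order, and Global Identification\\
in Multivariate Hawkes Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

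\begin{document}
\maketitle

\begin{abstract}
Hidden common factors can imitate excitation between event streams. We determine the order of integrated cumulants needed to separate the two mechanisms in a Hawkes process with $d$ streams and $r$ latent factors, which may depend on one another. If $1\le r\le d-2$, cumulants up to order three identify the branching matrix generically and globally. If $r=d-1$, order four is necessary and sufficient. If $r=d$, no finite order suffices. The earlier theorem of Jung and Lee was local, allowed one factor, and covered $d=2,3$. For two streams we show that its local conclusion cannot be made global: on an open set of parameters, the first three cumulants do not reveal which cross-excitation is the larger. We also construct nonnegative stable Hawkes processes with the mean and Bartlett spectrum of a pure common-signal model, for any number of streams and any response delays.
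\end{abstract}

\section{Introduction}
How many hidden common factors can act on a system of event streams before its long-run count statistics cease to determine who excites whom? Integrated cumulants are attractive statistics for this question because they depend neither on the shapes of the excitation kernels nor on the delays with which the streams react. Each additional factor, however, brings unknown loadings and unknown joint cumulants that can absorb the effect of excitation.

A Jacobian calculation gives only part of the answer. The cumulant equations are nonlinear, and a solution can be isolated while a distant solution describes a different network. We therefore ask for uniqueness in the whole model, and we find the smallest cumulant order that generically provides it, for every number of streams and factors.

\subsection{Related literature}
The closest work is \citet{JungLee2026}, whose model we extend from one factor to several. Their Theorem~3 shows that integrated cumulants up to order three identify the normalized one-factor model generically and locally when $d\in\{2,3\}$. The proof evaluates one Jacobian minor in each of these dimensions. As they point out, it gives no conclusion about distant solutions, larger dimensions, or a prescribed mean vector. Their Corollary~3 constructs a nonnegative Hawkes process that is second-order equivalent to a bivariate delayed Cox process with equal rates and loadings, extending the scalar example of \citet{Hawkes1971}.

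For Hawkes processes with constant baselines, \citet{JovanovicEtAl2015} compute cumulants from the cluster representation of \citet{HawkesOakes1974}, and \citet{AchabEtAl2018} estimate the branching matrix from the first three integrated cumulants. \citet{JinHuang2026} detect latent subprocesses through ranks of lagged covariance matrices. Their results on confounders use a common kernel shape and graphical conditions, and we impose neither. \citet{Petrillo2026} shows that a univariate exponential Hawkes process is itself a Cox process, so some restriction on the environment is unavoidable even when the full law is known. Our restriction is on its dimension. For acyclic linear non-Gaussian models, the relation between cumulant order and the number of confounders is studied by \citet{SchkodaEtAl2024}.

Two ideas in our proofs come from other subjects. Comparing tangent spaces at two preimages of a generic point is a standard method for tensor decompositions; see \citet{ChiantiniOttaviani2012}. The basis of products in Lemma~\ref{lem:direct} is the interpolation basis of \citet{ChungYao1977}.

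\subsection{Contributions and identification strategy}
First, we show that second-order ambiguity occurs in every dimension. A Green function formula gives a positive stable kernel for arbitrary delays, loadings, and rates, together with a condition under which its baseline is admissible.

Second, our main result, Theorem~\ref{thm:main}, gives the least order of integrated cumulants that yields generic global identification:
\begin{center}
\begin{tabular}{lccc}\toprule
Number of factors & $1\le r\le d-2$ & $r=d-1$ & $r=d$\\\midrule
Least order & $3$ & $4$ & none\\\bottomrule
\end{tabular}
\end{center}
At order three, the proof uses the observed covariance matrix as a change of coordinates. This removes the mean intensities from the cubic equation and leaves them as free weights in the quadratic one. A tangent-space argument then recovers the factor subspace, and the weights separate the finitely many remaining candidates.

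Third, we prove full Jacobian rank for every prescribed mean vector and for sparse networks, and we exhibit two bivariate models with reversed cross-excitation and identical cumulants up to order three.

The model is set out in Section~\ref{sec:model}. Section~\ref{sec:spurious} treats second-order equivalence, and Section~\ref{sec:id} contains the identification results. Appendix~\ref{app:prob} supplies the probabilistic arguments, and Appendices~\ref{app:three} and \ref{app:four} the algebraic ones.

\section{Model}\label{sec:model}
Let $d\ge2$ and $1\le r\le d$. Given a latent process $Y=(Y^1,\ldots,Y^r)$, the observed point process $N=(N^1,\ldots,N^d)$ has intensities
\begin{equation}\label{eq:model}
\lambda^i_t=\nu^i_t+\sum_{j=1}^d\int_{(-\infty,t)}\varphi_{ij}(t-s)\dd N^j_s,
\qquad
\nu^i_t=\mu_i+\sum_{a=1}^rB_{ia}\int_{[0,\infty)}Y^a_{t-u}\,g_{ia}(\mathrm du).
\end{equation}
The $g_{ia}$ are probability measures, and $\mu$ and $B$ are nonnegative. Inequalities for vectors and matrices are entrywise. Put $\Phi=\int_0^\infty\varphi(u)\dd u$ and $R=(I-\Phi)^{-1}$.

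\begin{assumption}[Factor model of order $p$]\label{ass:basic}
For a given integer $p\ge2$:
\begin{enumerate}[label=(\roman*)]
\item $Y$ is stationary, measurable and nonnegative, with $\E|Y_0|^p<\infty$. For $2\le n\le p$, each function $\cum(Y^{a_1}_0,Y^{a_2}_{t_2},\ldots,Y^{a_n}_{t_n})$ is integrable on $\R^{n-1}$.
\item Given $Y$, immigrants arrive as independent Poisson processes with rates $\nu^i_t$. Each type-$j$ event independently produces type-$i$ children at Poisson rate $\varphi_{ij}$.
\item $\varphi\ge0$, the spectral radius satisfies $\rho(\Phi)<1$, and $\bar\nu=\E\nu_0>0$.
\end{enumerate}
\end{assumption}

The coordinates of $Y$ need not be independent. The mean intensity is $\Lambda=R\bar\nu$, and we write $D_\Lambda=\diag(\Lambda)$. We represent symmetric tensors by homogeneous polynomials, called forms. The integrated cumulants of the factors and of the observations are
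\[
\Gamma_n(\zeta)=\int_{\R^{n-1}}\cum(\zeta^\T Y_0,\zeta^\T Y_{t_2},\ldots,\zeta^\T Y_{t_n})\dd t,
\qquad
K_n(x)=\lim_{T\to\infty}\frac{\cum_n\bigl(x^\T N(0,T]\bigr)}T.
\]
Thus $K_1(x)=\Lambda^\T x$ and $K_2(x)=x^\T Cx$, where $C$ is the integrated covariance matrix.

Let $\Theta_{r,p}$ be the open set of parameters $\theta=(\Lambda,\Phi,B,\Gamma_2,\ldots,\Gamma_p)$ such that
\[
\Lambda>0,\quad \Phi>0,\quad (I-\Phi)\Lambda>0,\quad B>0,\quad \operatorname{rank}B=r,\quad \Gamma_2\text{ is positive definite}.
\]
The first three conditions imply $\rho(\Phi)<1$. No condition is placed on $\Gamma_3,\ldots,\Gamma_p$, and the next lemma shows that none is needed.

\begin{lemma}[Realizability]\label{lem:real}
Every $\theta\in\Theta_{r,p}$ comes from a model satisfying Assumption~\ref{ass:basic} in which $Y$ is bounded and $\mu>0$.
\end{lemma}

\begin{definition}[Global identification]\label{def:id}
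A parameter $\theta\in\Theta_{r,p}$ is \emph{identified at order $p$} if every model that satisfies Assumption~\ref{ass:basic}, has at most $r$ factors, and has the same $K_1,\ldots,K_p$ also has
\[
\Phi'=\Phi,\qquad \Gamma_n'(B'^\T z)=\Gamma_n(B^\T z)\quad(z\in\R^d,\ 2\le n\le p).
\]
A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial.
\end{definition}

The competing model may be far from $\theta$, may have zero entries, and may be an ordinary Hawkes process. Since $\Gamma_2(B^\T z)$ has rank $r$, identification forces it to have exactly $r$ factors. It also determines $(B,\Gamma_2,\ldots,\Gamma_p)$ up to an invertible linear change of factor coordinates. For $r=1$ we write $B=\beta$. The normalization $\Gamma_2=\zeta^2$, $\Gamma_3=s_3\zeta^3$ then gives the parameter $(\Phi,\beta,s_3)$ of \citet{JungLee2026}.

\section{Spurious cross-excitation in any dimension}\label{sec:spurious}
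We first explain why one should look beyond second order, even when the entire spectrum is available. Take $r=1$, $\beta>0$, $\varphi\equiv0$, and $\Cov(Y_0,Y_t)=ve^{-\kappa|t|}$ with $v,\kappa>0$. Let stream $i$ respond after a fixed delay $\delta_i\ge0$. Define
\[
W(s)=\sum_{j=1}^d\frac{\beta_j^2}{\Lambda_j}\1_{\{s<-\delta_j\}},
\]
and let $G(s,t)$ be the Green function of $(\kappa^2-\partial_s^2)/(2\kappa v)+W$ on $L^2(\R)$.

\begin{theorem}[Delayed counterpart]\label{thm:delay}
The kernel $\Psi_{ij}(u)=\beta_i\beta_j\Lambda_j^{-1}G(-\delta_i,-\delta_j-u)$, $u>0$, is strictly positive, and its integral $\bar\Psi$ satisfies $\bar\Psi\beta<\beta$. In particular $\rho(\bar\Psi)<1$. If $(I-\bar\Psi)\Lambda\ge0$, the stationary Hawkes process with this baseline and kernel $\Psi$ has the mean and Bartlett spectrum of $N$. The baseline is strictly positive whenever $\Lambda$ is proportional to $\beta$.
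\end{theorem}

\begin{proof}
The Green function for $W=0$ is $G_0(s,t)=ve^{-\kappa|s-t|}$. Since $W$ is bounded and nonnegative, the maximum principle gives $G>0$. The resolvent identity is
\begin{equation}\label{eq:resolvent}
G_0(s,t)=G(s,t)+\int G(s,a)W(a)G_0(a,t)\dd a,
\end{equation}
so $G\le G_0$. Integrating \eqref{eq:resolvent} in $t$ shows that $\int G(s,a)W(a)\dd a<1$. At $s=-\delta_i$ this integral equals $(\bar\Psi\beta)_i/\beta_i$. This proves stability and the last assertion.

The covariance measure of $N$ is an atom $D_\Lambda$ at zero plus the density $\gamma_{ij}(u)=\beta_i\beta_jG_0(-\delta_i,-\delta_j-u)$. Evaluating \eqref{eq:resolvent} at $(-\delta_i,-\delta_j-u)$ gives $\gamma=\Psi D_\Lambda+\Psi*\gamma$ on $(0,\infty)$. With hats denoting Fourier transforms, it follows that
\[
(I-\widehat\Psi)(D_\Lambda+\widehat\gamma)(I-\widehat\Psi)^*=D_\Lambda+\widehat e
\]
for an integrable $e$ that vanishes on $(0,\infty)$. The left side is Hermitian, so $e(-u)=e(u)^\T$ and $e=0$. Hence $D_\Lambda+\widehat\gamma=(I-\widehat\Psi)^{-1}D_\Lambda[(I-\widehat\Psi)^{-1}]^*$. This is the spectrum of a Hawkes process with kernel $\Psi$ and mean $\Lambda$.
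\end{proof}

The family in Corollary~3 of \citet{JungLee2026} is the case $d=2$, $\beta_1=\beta_2$, $\Lambda_1=\Lambda_2$. Positivity and stability of the kernel need none of these restrictions. Only the sign of the baseline depends on how rates compare with loadings.

\section{Identification}\label{sec:id}
\subsection{Integrated cumulants with several factors}
Introduce the linear forms $\ell_i(x)=(R^\T x)_i$ and $c_i(x)=(Cx)_i$, and put
\[
S_n(x)=\Gamma_n(B^\T R^\T x).
\]
Knowing $\ell=(\ell_1,\ldots,\ell_d)$ is equivalent to knowing $\Phi$. Let $U$ be the span of the $r$ linear forms $(B^\T R^\T x)_a$. Then $S_n$ belongs to $\Sym^nU$, the span of products of $n$ elements of $U$. We call $U$ the \emph{factor subspace}.

\begin{proposition}[Cumulant recursion]\label{prop:cum}
Under Assumption~\ref{ass:basic} the limits $K_1,\ldots,K_p$ exist. With the logarithm taken componentwise, and up to terms of degree greater than $p$,
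\begin{equation}\label{eq:master}
\sum_{n=1}^p\frac1{n!}K_n\bigl(x+\log(1+\ell(x))-\ell(x)\bigr)=\Lambda^\T x+\sum_{n=2}^p\frac{S_n(x)}{n!}.
\end{equation}
Thus $K_n=P_n+S_n$, where $P_n$ is a polynomial function of $\ell,K_1,\ldots,K_{n-1}$. In particular, for orders not exceeding $p$,
\begin{align}
K_2&=\sum_i\Lambda_i\ell_i^2+S_2,\label{eq:K2}\\
K_3&=\sum_i\bigl(3c_i\ell_i^2-2\Lambda_i\ell_i^3\bigr)+S_3,\label{eq:K3}\\
K_4&=\sum_i\bigl(2\ell_i^2\,\partial_iK_3-8c_i\ell_i^3+6\Lambda_i\ell_i^4\bigr)-3\sum_{i,j}C_{ij}\ell_i^2\ell_j^2+S_4.\label{eq:K4}
\end{align}
\end{proposition}

For $r=1$, equations \eqref{eq:K2}--\eqref{eq:K3} are a rearrangement of Proposition~2 of \citet{JungLee2026}. In the present form, every term that mixes excitation with the factors is expressed through observed cumulants of lower order. A candidate $\Phi$ can therefore fit the data only if the residuals $K_n-P_n$ are polynomials in the same $r$ linear forms.

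\subsection{Global identification from integrated cumulants}
For fixed $\Lambda$, the unknowns $(\ell,U,S_2,S_3)$ have dimension $d^2+r(d-r)+\binom{r+1}2+\binom{r+2}3$. Subtracting this from the number of coefficients of $(K_2,K_3)$ leaves
\begin{equation}\label{eq:count}
\binom{d-r+1}2+\binom d3-\binom{r+2}3.
\end{equation}
At $r=d-2$ the surplus is three, whatever the dimension. At $r=d-1$ it is $1-\binom d2$. The main theorem shows that three extra equations are enough to exclude every other solution.

\begin{theorem}[Sharp order for global identification]\label{thm:main}
Let $d\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $1\le r\le d-2$, a generic $\theta\in\Theta_{r,3}$ is identified at order three. Moreover, $\Phi$ is generically given by a rational function of $(K_1,K_2,K_3)$.
\item If $r=d-1$, a generic $\theta\in\Theta_{r,4}$ is identified at order four. This remains true when $\Lambda$ is fixed at any positive vector.
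\item If $r=d-1$, order three is insufficient. For $d\ge3$, the branching matrices of parameters in $\Theta_{r,3}$ that match the first three cumulants of a generic $\theta$ contain a manifold of dimension $\binom d2-1$. For $d=2$, identification fails on a nonempty open subset of $\Theta_{1,3}$.
\item No $\theta\in\Theta_{r,2}$ is identified at order two. For every $p\ge2$, no $\theta\in\Theta_{d,p}$ is identified at order $p$.
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:three}, and the other parts in Appendix~\ref{app:four}. In the one-factor model, $(\Phi,\beta,s_3)$ is thus generically and globally identified at order three exactly when $d\ge3$. For two streams the fourth cumulant restores uniqueness.

\begin{remark}[Scope]
By (i), consistent estimators of the first three cumulants give a consistent plug-in estimator of $\Phi$ at a generic parameter. The number $r$ is also determined, as the least number of factors compatible with the cumulants. The theorem does not exclude explanations with more than $r$ factors. It makes no claim about kernel shapes, delays, or finite-sample accuracy.
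\end{remark}

\subsection{Local identification with prescribed means and zeros}
Networks with absent links form a null set, so a generic statement on $\Theta_{r,3}$ says nothing about them. Local identification extends to such networks.

\begin{proposition}[Full rank]\label{prop:local}
Let $1\le r\le d-2$. Fix any $\Lambda>0$, and require any chosen set of off-diagonal entries of $\Phi$ to vanish. For generic values of the remaining parameters, the map $(\ell,U,S_2,S_3)\mapsto(K_2,K_3)$ has injective differential, all $d^2$ coordinates of $\ell$ being allowed to vary.

For one factor, every $d\ge2$, and every $\Lambda>0$, the Jacobian of $(\Phi,\beta,s_3)\mapsto(K_2,K_3)$ generically has full column rank $d^2+d+1$.
\end{proposition}

The zeros need not be known to the observer. For example, when $r\le d-2$, a generic system with self-excitation but no cross-excitation is locally distinguishable from systems that have cross-excitation. The proof is in Appendix~\ref{app:four}.

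\subsection{An exactly third-order-equivalent pair}
For $d=2$ and $r=1$ there are as many equations as unknowns. A second solution can then reverse the apparent direction of influence.

\begin{proposition}[Reversal of cross-excitation]\label{prop:pair}
Put $k=28/55$ and
\[
\Lambda=\binom11,\quad
\Phi=\frac1{448}\begin{pmatrix}118&110\\55&283\end{pmatrix},\quad
B=\frac1{4k}\binom61,\quad
\Gamma_2=\tfrac32k^2\zeta^2,\quad \Gamma_3=31k^4\zeta^3.
\]
This parameter lies in $\Theta_{1,3}$ and has $\Phi_{12}=2\Phi_{21}$. Exchanging the two streams gives a parameter with $\Phi_{21}=2\Phi_{12}$ and the same $K_1,K_2,K_3$. Every parameter sufficiently near the first shares these cumulants with a parameter in $\Theta_{1,3}$ for which $\Phi_{21}>\Phi_{12}$.
\end{proposition}

\begin{proof}
Both row sums of $\Phi$ are below one, so the parameter is in $\Theta_{1,3}$. We have $\ell_1=k(3x_1+x_2)$ and $\ell_2=k(2x_1+6x_2)$. Also $S_2=\sigma u^2$ and $S_3=su^3$, with $u=5x_1+3x_2$, $\sigma=3k^2/2$, and $s=31k^4$. Equations \eqref{eq:K2}--\eqref{eq:K3} give
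\[
K_2=k^2\Bigl\{\frac{101}2(x_1^2+x_2^2)+75x_1x_2\Bigr\},\qquad
K_3=k^4\Bigl\{5551(x_1^3+x_2^3)+\frac{82695}7(x_1^2x_2+x_1x_2^2)\Bigr\}.
\]
Both forms are symmetric, so the exchange leaves them unchanged.

Next we show that $(\ell_1,\ell_2,u,s)\mapsto(K_2,K_3)$, with $\Lambda$ and $\sigma$ fixed, has nonsingular differential here. Dots denote variations. The equation $\dot K_2=0$ imposes three independent conditions on $(\dot\ell_1,\dot\ell_2,\dot u)$. Its solutions are
\[
\dot\ell_1=a\ell_2+b_1u,\qquad \dot\ell_2=-a\ell_1+b_2u,\qquad \dot u=-(b_1\ell_1+b_2\ell_2)/\sigma.
\]
With $e_i=c_i-\ell_i$, the equation $\dot K_3=0$ then becomes
\[
a\ell_1\ell_2(e_1-e_2)+u\sum_{i=1}^2b_i\ell_i\Bigl(e_i-\frac{su}{2\sigma}\Bigr)+\frac{\dot s}6u^3=0.
\]
None of $\ell_1$, $\ell_2$, and $e_1-e_2=k^2(309x_1-89x_2)/28$ is a multiple of $u$, so $a=0$. After division by $u$, the three remaining quadratic forms are nonzero multiples of
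\[
(3x_1+x_2)(-593x_1+381x_2),\qquad (x_1+3x_2)(-190x_1+81x_2),\qquad u^2.
\]
They are linearly independent because
\[
\det\begin{pmatrix}-1779&550&381\\-190&-489&243\\25&30&9\end{pmatrix}=27566064.
\]
Hence $b_1=b_2=\dot s=0$. By symmetry the differential is also nonsingular at the exchanged parameter. Now include $\Lambda$ among both the arguments and the values. The inverse function theorem shows that small neighborhoods of the two parameters each map onto a neighborhood of their common cumulants.
\end{proof}

\section{Conclusion}
Generically, integrated cumulants separate excitation from common information exactly when the factors leave at least one direction of the baseline unaffected. Two such directions make third order sufficient, while a single one requires fourth order. The bivariate example shows that local and global identification can differ on the direction of influence itself. Global identification of sparse networks, and estimators that use these equations efficiently, remain to be studied.

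\appendix
\section{Cumulant formulas and realizability}\label{app:prob}
\begin{proof}[Proof of Proposition~\ref{prop:cum}]
Let $Z_j$ be the vector counting measure of the cluster of a type-$j$ immigrant at time zero, root included. Let $\bar Z_j$ be its vector of totals. The cluster size $|Z_j|$ has a finite exponential moment, since the offspring laws are Poisson and $\rho(\Phi)<1$. For fixed $x$ put
\[
a_{j,n}=\E(x^\T\bar Z_j)^n,\qquad a^T_{j,n}(s)=\E\bigl(x^\T Z_j(-s,T-s]\bigr)^n.
\]
The functions $a^T_{j,n}$ are bounded uniformly in $T$. For a cluster of duration $H$, the quantities $x^\T Z_j(-s,T-s]$ and $x^\T\bar Z_j\1_{(0,T]}(s)$ differ on a set of $s$ of measure at most $\min(2H,|Z_j|T)$. Dominated convergence gives
\begin{equation}\label{eq:L1}
T^{-1}\bigl\|a^T_{j,n}-a_{j,n}\1_{(0,T]}\bigr\|_{L^1}\longrightarrow0.
\end{equation}

Given $Y$, the variable $x^\T N(0,T]$ is a Poisson sum with $n$th cumulant $\eta_n=\sum_j\int\nu^j_sa^T_{j,n}(s)\dd s$. By the law of total cumulance \citep{Brillinger1969}, its unconditional $n$th cumulant is the sum of $\cum(\eta_{n_1},\ldots,\eta_{n_m})$ over all partitions of $\{1,\ldots,n\}$, where $n_1,\ldots,n_m$ are the block sizes. With $t_1=0$, each summand equals
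\[
\sum_{j_1,\ldots,j_m}\int_{\R^{m-1}}\cum(\nu^{j_1}_{t_1},\ldots,\nu^{j_m}_{t_m})
\Bigl\{\int\prod_{l=1}^ma^T_{j_l,n_l}(s+t_l)\dd s\Bigr\}\dd t_2\cdots\dd t_m.
\]
By \eqref{eq:L1}, the inner integral divided by $T$ is uniformly bounded and tends to $\prod_la_{j_l,n_l}$. The response measures have unit mass. Hence, for $m\ge2$, the cumulant functions of $\nu$ are integrable, and their integrals form the tensor $\Gamma_m(B^\T z)$. Dominated convergence and Fa\`a di Bruno's formula now give, through degree $p$,
\[
\sum_n\frac{K_n(x)}{n!}=\bar\nu^\T z(x)+\sum_{m\ge2}\frac{\Gamma_m(B^\T z(x))}{m!},\qquad z_j(x)=\E e^{x^\T\bar Z_j}-1.
\]
Conditioning on the first generation gives $\log(1+z)=x+\Phi^\T z$. The inverse of $x\mapsto z(x)$ is therefore $z\mapsto\log(1+z)-\Phi^\T z$. Substitute this inverse and set $z=\ell(x)$. Since $\Phi^\T\ell=\ell-x$ and $\bar\nu^\T\ell=\Lambda^\T x$, we obtain \eqref{eq:master}. Its parts of degree two, three, and four are \eqref{eq:K2}--\eqref{eq:K4}.
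\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Let $X$ be a stationary scalar Markov chain that is resampled at rate one from a centered law $\pi$ with finite support and moments $M_n$. Its cumulant functions decay exponentially. Its integrated cumulants $\gamma_n$ are the derivatives at zero of $\omega(t)=\lim T^{-1}\log\E\exp(t\int_0^TX_s\dd s)$. This is the principal eigenvalue of the tilted generator, and it solves $\int(1+\omega-ta)^{-1}\pi(\mathrm da)=1$. Equivalently,
\[
1+\omega=\sum_{n\ge0}M_n\Bigl(\frac t{1+\omega}\Bigr)^n.
\]
Thus $\gamma_n/n!-M_n$ is a polynomial in $M_2,\ldots,M_{n-1}$, and $(M_2,\ldots,M_p)\mapsto(\gamma_2,\ldots,\gamma_p)$ has a polynomial inverse. The choice $\omega=t^2$ corresponds to the series $M(z)=\sum M_nz^n$ with $M=1+z^2M^2$. These are the moments of the semicircle law. Gaussian quadrature reproduces them through order $p$ with positive weights on $p+1$ nodes. The Vandermonde matrix of the nodes is invertible, so perturbing the weights realizes every $(\gamma_2,\ldots,\gamma_p)$ near $(2,0,\ldots,0)$ on the same nodes.

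Now prescribe $\gamma_2^*>0$ and arbitrary $\gamma_3^*,\ldots,\gamma_p^*$. The process $bX_{t/L}$ has integrated cumulants $b^nL^{n-1}\gamma_n$. With $b^2=\gamma_2^*/(2L)$, we need $\gamma_2=2$ and values $\gamma_n=O(L^{1-n/2})$ for $n\ge3$. These are available for large $L$. The prescribed cumulants are therefore realized by centered processes of arbitrarily small amplitude.

For the vector case, choose finitely many $v_a\in\R^r$ such that the powers $(v_a^\T\zeta)^n$ span the forms of degree $n$ for each $n\le p$. For small $\epsilon>0$, the form $\Gamma_2-\epsilon\sum_a(v_a^\T\zeta)^2$ is a sum of squares. After enlarging the list we can therefore write $\Gamma_n=\sum_a\gamma_{a,n}(v_a^\T\zeta)^n$ with every $\gamma_{a,2}>0$. Choose $m>0$ so that $\mu=(I-\Phi)\Lambda-mB\1>0$. Put $Y=m\1+\sum_av_aX^{(a)}$, where the $X^{(a)}$ are independent, have cumulants $\gamma_{a,n}$, and are small enough that $Y\ge0$. Finally, take $\varphi(u)=\Phi e^{-u}$ and any response measures.
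\end{proof}

\section{Global identification at order three}\label{app:three}
\subsection{Algebraic setting}
We work over $\CC$. Let $V$ be the space of linear forms in $d$ variables, and define
\[
\cX_p=\{(\ell,U,S_2,\ldots,S_p):\ \ell\in V^d,\ U\subset V,\ \dim U=r,\ S_n\in\Sym^nU\}.
\]
This is a vector bundle over a Grassmannian, hence a smooth irreducible variety. Proposition~\ref{prop:cum} defines a morphism $F_\Lambda$ from $\cX_p$ to the space of $(K_2,\ldots,K_p)$.

Every model with at most $r$ factors gives a point of $\cX_p$, after its factor subspace is enlarged if necessary. Thus $\theta$ is identified whenever the fiber of $F_\Lambda$ through its point is a singleton. The rational map $\theta\mapsto(\Lambda,\ell,U,S_2,\ldots,S_p)$ is dominant, also with $\Lambda$ fixed. A property that holds off a proper subvariety is consequently generic in $\Theta_{r,p}$.

We use the theorem on fiber dimensions and Chevalley's theorem \citep{Harris1992}. By the latter, a set described by polynomial conditions and quantifiers is constructible. A constructible subset of an irreducible variety either lies in a proper closed subvariety or contains a nonempty Zariski-open set, which is also dense in the Euclidean topology. All exceptional sets below are constructible.

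\begin{lemma}[Generic fibers]\label{lem:tangent}
Let $f:X\to X'$ be a morphism of smooth varieties, with $X$ irreducible and $\mathrm df$ injective at some point. For generic $\xi$, the fiber through $\xi$ is finite, and $\mathrm df$ has the same image at all points of this fiber.
\end{lemma}
\begin{proof}
The closure $Y$ of $f(X)$ is irreducible of dimension $\dim X$. The set $Z$ where $\mathrm df$ is not injective has smaller dimension. For generic $\xi$, the point $f(\xi)$ is therefore smooth on $Y$ and outside $\overline{f(Z)}$. At each of its preimages, $\mathrm df$ is an isomorphism onto the tangent space of $Y$ at $f(\xi)$.
\end{proof}

\begin{lemma}[Signs]\label{lem:sign}
Let $h_1,\ldots,h_d$ be a basis of $V$ with no member in $U$. Let $h_i',e_i\in V$, and let $\alpha_i\ne0$ be scalars. Suppose that $h_i^2-h_i'^2\in\Sym^2U$ for every $i$, and that
\[
\sum_i\bigl\{e_i(h_i^2-h_i'^2)+\alpha_i(h_i^3-h_i'^3)\bigr\}\in\Sym^3U.
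\]
Then $h'=h$.
\end{lemma}
\begin{proof}
Linear factors of a nonzero element of $\Sym^2U$ lie in $U$. Since $h_i\notin U$, the product $(h_i-h_i')(h_i+h_i')$ must vanish. Let $A=\{i:h_i'=-h_i\}$. Then $\sum_{i\in A}\alpha_ih_i^3\in\Sym^3U$. Differentiating twice along the basis vector dual to $h_i$ gives $h_i\in U$ for each $i\in A$. So $A$ is empty.
\end{proof}

\subsection{Covariance coordinates}
Write $\Lambda_i=\tau_i^3$ with $\tau_i\ne0$, and put $D_\tau=\diag(\tau)$. When $C$ is invertible, use the variables $y=D_\tau^{-2}Cx$ and the forms $h_i=\tau_i\ell_i$. Then $c_i=\tau_i^2y_i$, and \eqref{eq:K2}--\eqref{eq:K3} become
\begin{equation}\label{eq:normal}
K_2=\sum_i\tau_ih_i^2+S_2,\qquad K_3=\sum_i(3y_ih_i^2-2h_i^3)+S_3.
\end{equation}
Let $\widetilde F_\tau$ be the morphism $(h,U,S_2,S_3)\mapsto(K_2,K_3)$ that \eqref{eq:normal} defines on $\cX_3$, with all forms written in $y$.

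This substitution is reversible. If $Q$ is the matrix of $K_2$ in the variables $y$ and is invertible, then $C=D_\tau^2Q^{-1}D_\tau^2$ and $y=Q^{-1}D_\tau^2x$. Both directions depend only on $\tau$ and $K_2$. Hence, over the open set where $K_2$ is nondegenerate, $F_\Lambda$ and $\widetilde F_\tau$ differ by isomorphisms of source and target. It is enough to study $\widetilde F_\tau$.

\subsection{A witness in every dimension}
Let $r\le d-2$ and $\tau>0$. Define
\[
u_j=y_1+jy_2+y_j\quad(3\le j\le r+2),\qquad U_0=\operatorname{span}(u_3,\ldots,u_{r+2}).
\]
Every nonzero element of $U_0$ involves at least three variables. This is clear for a combination of one, or of at least three, of the $u_j$. In a combination of two, the coefficients of $y_1$ and $y_2$ cannot both vanish.

\begin{lemma}[Direct sum]\label{lem:direct}
If $\sum_iy_i^2\varepsilon_i+s=0$ with $\varepsilon_i\in V$ and $s\in\Sym^3U_0$, then $s=0$ and every $\varepsilon_i=0$.
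\end{lemma}
\begin{proof}
Let $b_i\in\CC^r$ list the coefficients of $y_i$ in $u_3,\ldots,u_{r+2}$. Write $s=H(b,b,b)$, where $b=\sum_iy_ib_i$ and $H$ is symmetric and trilinear. By hypothesis $s$ contains no squarefree monomial, so $H(b_i,b_j,b_k)=0$ for $i<j<k\le r+2$.

For each three-element set $A\subset\{1,\ldots,r+2\}$, choose a nonzero linear functional on $\CC^r$ that annihilates the $r-1$ vectors $b_i$ with $i\le r+2$, $i\notin A$. Its values on the $b_i$ are the coefficients of a nonzero element of $U_0$, so it annihilates no $b_i$ with $i\in A$. A product $b_ib_jb_k$ with distinct indices is therefore nonzero at this functional exactly when $\{i,j,k\}=A$. These $\binom{r+2}3$ products are thus independent, and they form a basis of $\Sym^3\CC^r$. Hence $H=0$. Finally, the $d^2$ monomials $y_i^2y_j$ are distinct, so every $\varepsilon_i=0$.
\end{proof}

Let $\cT(\tau,\xi)$ be the image of the differential of $\widetilde F_\tau$ at $\xi=(h,U,S_2,S_3)$. It always contains $\Sym^2U\oplus\Sym^3U$. Our witness $\xi_0$ is
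\[
h_i=\tfrac23y_i,\qquad U=U_0,\qquad S_2=\sum_ju_j^2,\qquad S_3=0.
\]
Since $S_2$ has rank $r$, variations of $(U,S_2)$ correspond bijectively to elements $q=\dot S_2$ of $U_0V$, the span of the products $uv$ with $u\in U_0$, $v\in V$. Since $S_3=0$, its variation $s$ lies in $\Sym^3U_0$. With $\varepsilon_i=\frac43\dot h_i$, differentiation of \eqref{eq:normal} gives
\begin{equation}\label{eq:T0}
\cT_0:=\cT(\tau,\xi_0)=\Bigl\{\Bigl(\sum_i\tau_iy_i\varepsilon_i+q,\ \sum_iy_i^2\varepsilon_i+s\Bigr):\ \varepsilon_i\in V,\ q\in U_0V,\ s\in\Sym^3U_0\Bigr\}.
\end{equation}

\begin{lemma}[Tangent space at the witness]\label{lem:witness}
The differential of $\widetilde F_\tau$ at $\xi_0$ is injective. Moreover, for $v\in V$:
\begin{enumerate}[label=(\alph*)]
\item if $(v^2,0)\in\cT_0$, then $v\in U_0$;
\item if $(0,u_j^2v)\in\cT_0$ for some $j$, then $v\in U_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
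If the second component in \eqref{eq:T0} vanishes, Lemma~\ref{lem:direct} gives $\varepsilon=0$ and $s=0$. This proves injectivity. It also proves (a), since $v^2\in U_0V$ makes $v$ vanish on the common zeros of $U_0$.

For (b), write
\begin{equation}\label{eq:b}
u_j^2v=\sum_iy_i^2\varepsilon_i+s,\qquad \sum_i\tau_iy_i\varepsilon_i\in U_0V.
\end{equation}
For $n>r+2$, comparing coefficients of $y_1y_2y_n$ shows that $v$ does not involve $y_n$. Put $A=\{1,2,j\}$ and write $u_j=\sum_{i\in A}a_i$, where $a_i=\alpha_iy_i$ and $\alpha_i>0$. Adding an element of $U_0$ to $v$ changes neither the hypothesis nor the conclusion. By subtracting multiples of the $u_n$, $n\ne j$, and then of $u_j$, we may assume that
\[
v=\sum_{i\in A}v_ia_i,\qquad \sum_{i\in A}v_i=0.
\]
The squarefree term of $u_j^2v$ then vanishes, and
\[
u_j^2v=\sum_{i\in A}a_i^2\{v+2v_i(u_j-a_i)\}.
\]
By Lemma~\ref{lem:direct} this is the decomposition in \eqref{eq:b}. Consequently
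\[
\sum_{i\in A}\tau_i\alpha_ia_i\{v+2v_i(u_j-a_i)\}
\]
vanishes at every common zero of $U_0$. For any ordering $(l,m,n)$ of $A$ there is such a zero with $(a_l,a_m,a_n)=(1,-1,0)$, because each other $u_k$ can be set to zero by the choice of $y_k$. At this point the last display equals $(\tau_l\alpha_l+\tau_m\alpha_m)v_n$. The first factor is positive, so $v_n=0$. Thus $v=0$.
\end{proof}

\begin{lemma}[The tangent space determines the factor subspace]\label{lem:U}
For generic $(\tau,\xi)\in\CC^d\times\cX_3$, the only $r$-dimensional subspace $U'$ with $\Sym^2U'\oplus\Sym^3U'\subset\cT(\tau,\xi)$ is $U$.
\end{lemma}
\begin{proof}
By constructibility, it suffices to prove this in a Euclidean neighborhood of $(\1,\xi_0)$. Suppose instead that there are points converging to $(\1,\xi_0)$, with factor subspaces $U_n$ and tangent images $\cT_n$, and subspaces $U_n'\ne U_n$ that satisfy the inclusion. The differential is injective at the limit, so $\cT_n\to\cT_0$ in the Grassmannian. Along a subsequence $U_n'$ converges, and its limit is $U_0$ by Lemma~\ref{lem:witness}(a).

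Fix a complement $V_1$ of $U_0$. For large $n$, the spaces $U_n$ and $U_n'$ are the graphs of distinct linear maps $E_n,E_n':U_0\to V_1$, both tending to zero. Along a further subsequence, $(E_n'-E_n)/\|E_n'-E_n\|$ converges to some $E\ne0$. For each $j$,
\[
\Bigl(0,\ \frac{(u_j+E_n'u_j)^3-(u_j+E_nu_j)^3}{\|E_n'-E_n\|}\Bigr)\in\cT_n.
\]
In the limit, $(0,3u_j^2Eu_j)\in\cT_0$. Lemma~\ref{lem:witness}(b) gives $Eu_j\in U_0\cap V_1=\{0\}$ for every $j$, contradicting $E\ne0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}
By Lemma~\ref{lem:witness}, we can apply Lemma~\ref{lem:tangent} to $(\tau,\xi)\mapsto(\tau,\widetilde F_\tau(\xi))$. Let $(\tau,\xi)$ be generic and suppose $\widetilde F_\tau(\xi')=\widetilde F_\tau(\xi)$. The two differentials have the same image. Intersecting it with $\{\dot\tau=0\}$ gives
\[
\cT(\tau,\xi)=\cT(\tau,\xi')\supset\Sym^2U'\oplus\Sym^3U'.
\]
Lemma~\ref{lem:U} yields $U'=U$.

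It remains to exclude competitors with the same $U$. The morphism
\[
(h,U,S_3)\longmapsto\Bigl(U,\ \sum_i(3y_ih_i^2-2h_i^3)+S_3\Bigr)
\]
does not involve $\tau$. Its differential is injective at the witness by Lemma~\ref{lem:direct}, so its generic fiber is finite. Fix a generic $\xi$. Then this fiber is finite, $h$ is a basis, and no $h_i$ lies in $U$. For each of the finitely many $h'\ne h$ in the fiber, Lemma~\ref{lem:sign} gives an index $i$ with $h_i^2-h_i'^2\notin\Sym^2U$. Equality of the second cumulants requires
\[
\sum_i\tau_i(h_i^2-h_i'^2)\in\Sym^2U,
\]
which confines $\tau$ to a proper linear subspace. The constructible set of $(\tau,\xi)$ that admit such a competitor therefore contains no nonempty Zariski-open set. Generically, then, $h'=h$, and \eqref{eq:normal} gives $\xi'=\xi$.

The map $\tau\mapsto\Lambda$ is finite, so it carries the exceptional set into a proper subvariety. Hence $(\Lambda,\xi)\mapsto(\Lambda,F_\Lambda(\xi))$ has singleton generic fibers, which proves identification. In characteristic zero such a morphism is birational onto the closure of its image. Thus $\ell$ and $\Phi$ are rational functions of the cumulants.\qed

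\section{Fourth order, sharpness, and local rank}\label{app:four}
\subsection{Third-order fibers with $d-1$ factors}
In this subsection and the next, $r=d-1$ and $\Lambda>0$ is fixed. Put $n_0=\binom d2=\dim\Sym^2U$.

\begin{lemma}[Submersion]\label{lem:sub}
At a generic point of $\cX_3$, the differential of $F_\Lambda$ is surjective and the fiber has dimension $n_0-1$.
\end{lemma}
\begin{proof}
By \eqref{eq:count}, it suffices to find one point where $\widetilde F_\tau$ has surjective differential, taking $\tau>0$. Let $U_0=\operatorname{span}(u_3,\ldots,u_d)$, which is zero if $d=2$, and let $U_1=U_0+\CC(y_1+y_2)$. Then $U_1$ consists of the linear forms vanishing at $w=(1,-1,2,3,\ldots,d-1)$. Take $h_i=2y_i/3$, $U=U_1$, $S_2$ of rank $d-1$, and $S_3=0$. The image of the differential is \eqref{eq:T0} with $U_1$ in place of $U_0$.

Lemma~\ref{lem:direct} and the identity $d^2+\binom d3=\binom{d+2}3$ show that the second component ranges over all cubic forms. The space $U_1V$ is the hyperplane of quadratic forms vanishing at $w$. Finally, choose $\varepsilon_1=y_1+3y_2$, $\varepsilon_2=y_2+3y_1$, $s=-(y_1+y_2)^3$, and all other variations zero. The second component vanishes, while the first takes the value $-2(\tau_1+\tau_2)\ne0$ at $w$.
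\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
By Lemma~\ref{lem:sub}, the competitors that match the first three cumulants form a family of dimension $n_0-1$. We show that each of them can match $K_4$ only if the true factor cumulants satisfy at least $n_0$ independent linear equations.

\emph{Competitors with $U'\ne U$.} Fix a generic $\xi\in\cX_3$ and a point $\xi'$ of its fiber with $U'\ne U$. Equality of the fourth cumulants requires
\[
S_4+P_4(\ell)-P_4(\ell')\in\Sym^4U'.
\]
The set of $S_4\in\Sym^4U$ with this property is empty or a translate of $\Sym^4U\cap\Sym^4U'=\Sym^4(U\cap U')$. Since $U\cap U'$ is a hyperplane in $U$, this subspace has codimension $\dim\Sym^3U\ge n_0$. The union over all such $\xi'$ has positive codimension. A generic point of $\cX_4$ therefore has no competitor of this kind.

\emph{Competitors with $U'=U$.} Let $w\in\CC^d$ span the common zeros of $U$. A form of degree $n$ lies in $\Sym^nU$ exactly when the directional derivative $\partial_w$ annihilates it. Fix generic $(\ell,U,S_2)$. In particular, $\ell$ is a basis, no $\ell_i$ lies in $U$, and $\Lambda^\T w\ne0$. These data determine $C$. Let $\mathcal L$ be the set of $\ell'\ne\ell$ for which, with $q_i=\ell_i^2-\ell_i'^2$,
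\begin{equation}\label{eq:L}
\sum_i\Lambda_iq_i\in\Sym^2U,\qquad
\sum_i\bigl\{3c_iq_i-2\Lambda_i(\ell_i^3-\ell_i'^3)\bigr\}\in\Sym^3U.
\end{equation}
These are the competitors through order three. The set $\mathcal L$ does not depend on $S_3$, and for every $S_3$ it embeds in the fiber through $(\ell,U,S_2,S_3)$. Hence $\dim\mathcal L\le n_0-1$.

Fix $\ell'\in\mathcal L$. Subtract the two versions of \eqref{eq:K4}, insert \eqref{eq:K3}, and apply $\partial_w$. Equality of the fourth cumulants then requires
\begin{equation}\label{eq:der}
\mathcal DS_3=H,\qquad \mathcal D=\sum_i(\partial_wq_i)\,\partial_i,
\end{equation}
where the cubic form $H$ does not depend on $S_3$ or $S_4$. The operator $\mathcal D$ is a derivation that maps linear forms to linear forms.

We claim that $\mathcal D$ is nonzero on $U$. Otherwise $\partial_wq_i=w_ie$ for all $i$ and a single $e\in V$. The first condition in \eqref{eq:L} gives $(\Lambda^\T w)e=0$, so every $q_i$ lies in $\Sym^2U$. Lemma~\ref{lem:sign} then gives $\ell'=\ell$, which was excluded.

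It follows that $\mathcal D$ has rank at least $n_0$ on $\Sym^3U$. Suppose first that $\mathcal Du\in\CC u$ for every $u\in U$. Then $\mathcal D$ is a nonzero scalar on $U$, and it is injective on $\Sym^3U$. Otherwise choose $u\in U$ with $\mathcal Du\notin\CC u$. Write a nonzero element of $u\Sym^2U$ as $u^mg$, with $m\ge1$ and $u\nmid g$. Then
\[
\mathcal D(u^mg)=u^{m-1}(mg\,\mathcal Du+u\,\mathcal Dg)\ne0,
\]
because $u$ divides neither $g$ nor $\mathcal Du$. So $\mathcal D$ is injective on $u\Sym^2U$, which has dimension $n_0$.

For each $\ell'\in\mathcal L$, equation \eqref{eq:der} thus confines $S_3$ to a set of codimension at least $n_0$. The union over $\mathcal L$ has positive codimension, so a generic point has no competitor of this kind either.

The generic fiber of $F_\Lambda$ on $\cX_4$ is therefore a singleton for every $\Lambda>0$. Positive vectors are Zariski dense, so constructibility gives the jointly generic statement as well.\qed

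\subsection{Proof of Theorem~\ref{thm:main}(iii) and (iv)}
All competitors below lie in $\Theta_{r,p}$, so they are realized by point processes by Lemma~\ref{lem:real}.

For $d=2$, part (iii) is Proposition~\ref{prop:pair}. Let $d\ge3$ and $r=d-1$. By Lemma~\ref{lem:sub}, the real fiber of $F_\Lambda$ through a generic parameter is locally a manifold of dimension $n_0-1\ge2$. Nearby real points of $\cX_3$ come from $\Theta_{r,3}$, because its defining conditions are open. Along the fiber, $S_2$ and $S_3$ are smooth functions of $\ell$ by \eqref{eq:K2}--\eqref{eq:K3}, and $U$ is a smooth function of the rank-$r$ form $S_2$. So this manifold is locally embedded in the space of branching matrices.

For order two, let $O\ne I$ be an orthogonal matrix near $I$. Put $R'=RD_\Lambda^{1/2}OD_\Lambda^{-1/2}$, $\Phi'=I-R'^{-1}$, and $B'=R'^{-1}RB$, and keep $\Lambda$ and $\Gamma_2$. This parameter lies in $\Theta_{r,2}$, has $\Phi'\ne\Phi$, and gives the same $K_2$.

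For $r=d$, take any $\Phi'\ne\Phi$ near $\Phi$, and keep $\Lambda$ and $B$. Define $S_n'=K_n-P_n(\ell')$ for $2\le n\le p$. Since $R'B$ is invertible, these forms determine $\Gamma_2',\ldots,\Gamma_p'$, and $\Gamma_2'$ is positive definite by continuity. By induction on $n$, the new parameter has the same $K_1,\ldots,K_p$.\qed

\subsection{Proof of Proposition~\ref{prop:local}}
Injectivity of the differential is a Zariski-open condition, so one witness with diagonal $\Phi$ serves for every zero pattern. Take $\Phi=I/2$, $U=U_0$, $S_2=\epsilon\sum_ju_j^2$, and $S_3=0$, with the $u_j$ now written in the variables $x$. A variation in the kernel has $\dot C=0$, so \eqref{eq:K3} gives
\[
6\sum_i\ell_i(c_i-\Lambda_i\ell_i)\dot\ell_i+\dot S_3=0,\qquad \dot S_3\in\Sym^3U_0.
\]
As $\epsilon\to0$, the form $\ell_i(c_i-\Lambda_i\ell_i)$ tends to $4\Lambda_ix_i^2$. By Lemma~\ref{lem:direct} and continuity, $\dot\ell=0$ and $\dot S_3=0$ for small $\epsilon>0$. Equation \eqref{eq:K2} gives $\dot S_2=0$. Since $S_2$ has rank $r$, the variation of $U$ vanishes too.

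For $r=1$ and $\beta\ne0$, the parameters $(\Phi,\beta,s_3)$ are local coordinates on $\cX_3$. The rank statement follows from the above when $d\ge3$. When $d=2$ it follows from Lemma~\ref{lem:sub}, since source and target both have dimension seven.\qed

\end{document}
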